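# When can the silence constraint of event-triggered moving horizon estimation be dropped?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fixed-horizon event-triggered moving horizon estimator of Krauss, Lopez, and Müller contains a constraint that encodes what the sensor's silence reveals. The constraint is computationally costly and had little effect in their simulations. We determine when it can be dropped at long horizons for linear systems with additive noise that are detectable at the discount rate and have an invertible state matrix without eigenvalues on the unit circle. If the output matrix is injective on the unstable subspace, robust exponential stability is retained. Otherwise, for almost every prior weight and every sufficiently long horizon, an arbitrarily small, exponentially decaying disturbance makes the error grow exponentially along a sequence of event times. For general nonlinear, exponentially detectable systems, we then show that a fixed quadratic penalty can replace the constraint. With suitable weights, this requires only the standard horizon condition of time-triggered estimation.

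## I. INTRODUCTION

Moving horizon estimation (MHE) fits a model trajectory to a window of recent data, using an earlier estimate as a prior. Under exponential incremental input/output-to-state stability (i-IOSS), discounted MHE is robustly globally exponentially stable (RGES) once the horizon is long enough [2], [3].

When communication is expensive, an event-triggering mechanism (ETM) withholds some measurements. A silent sensor still reveals that its triggering test was passed. For linear systems, this *negative information* has been used in Kalman-type filters [5], [7], [8] and in maximum likelihood estimation [6], often through virtual measurements. It is also classical that an unsuitable prior weight can destabilize MHE [9]. With discounting and complete data, however, a long horizon removes this risk.

For general nonlinear systems, an RGES event-triggered MHE (ET-MHE) that transmits measurement sequences was given in [4]. The work closest to ours is [1], where only one measurement is sent per event. There, silence enters through an additional constraint on the untransmitted outputs, introduced for the stability proof. In the reported experiments, removing it changed the average error by 0.25% and reduced the computation time by 33–40%. This raises the question of whether the estimator needs the constraint at all.

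We answer this question for linear systems with additive noise and an invertible hyperbolic state matrix, under detectability at the discount rate. For almost every prior weight and all sufficiently long horizons, *the constraint can be dropped if and only if the output matrix is injective on the unstable subspace*. In particular, it cannot be dropped for a single-output system of this class with two unstable modes. The loss of RGES extends to nonlinear systems with such a linearization.

We then replace the constraint by a quadratic penalty and prove RGES under exponential i-IOSS alone. The horizon conditions of [1] contain the factor 24 for a fixed horizon and 8 for a varying one. We obtain any factor above 4 with a fixed horizon, where 4 is the factor for time-triggered MHE [2].

Sections II and III describe the setting and the scheme. Section IV proves the dichotomy, and Section V treats the penalty. Section VI gives an example in closed form.

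## II. Preliminaries and Problem Setup

We write $\mathbb I_{[a,b]}$ for the integers in $[a,b]$, $\|x\|_P^2=x^\top Px$, and $\lambda_{\max}(P_2,P_1)$ for the largest generalized eigenvalue. "Almost every" refers to Lebesgue measure on symmetric matrices. The letter $c$ denotes positive constants that are independent of the horizon, the time, and the data, and may change from line to line.

Consider

$$x_{t+1}=f(x_t,u_t,w_t),\qquad y_t=h(x_t,u_t,w_t),\tag{1}$$

with $x_t\in\mathbb X\subseteq\mathbb R^n$, $y_t\in\mathbb Y$, a known input $u_t$, and a disturbance $w_t\in\mathbb W$, where $0\in\mathbb W$. The estimation error is $e_t=\hat x_t-x_t$.

**Assumption 1** (Exponential i-IOSS). There are $P_1,P_2\succ0$, $Q,R\succeq0$, and $\eta\in(0,1)$ such that any two trajectories with the same input satisfy, for all $t\ge0$,

$$\|x_t-\tilde x_t\|_{P_1}^2\le\eta^t\|x_0-\tilde x_0\|_{P_2}^2+\sum_{j=0}^{t-1}\eta^{t-1-j}\big(\|w_j-\tilde w_j\|_Q^2+\|y_j-\tilde y_j\|_R^2\big).\tag{2}$$

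**Definition 1** (RGES [3]). An estimator is RGES if there are $C_0>0$ and $\rho_0\in(0,1)$ such that, for all initial conditions, inputs, disturbances, and $t\geq 0$,

$$\|e_t\|\le C_0\Big(\rho_0^t\|e_0\|+\sum_{j=0}^{t-1}\rho_0^{t-1-j}\|w_j\|\Big).\tag{3}$$

## III. ET-MHE Scheme

We recall Algorithm 1 of [1]. Each time $t\ge1$ is either an *event*, at which $y_{t-1}$ is transmitted, or *silent*. Let $K$ be the set of indices of transmitted measurements. For a horizon $M\ge1$, put $M_t=\min\{t,M\}$ and $I_t=\mathbb I_{[t-M_t,t-1]}$.

At a silent time, $\hat x_t=f(\hat x_{t-1},u_{t-1},0)$. At an event, the estimator minimizes

$$\begin{aligned}J_t&=2\eta^{M_t}\|\hat x_{t-M_t|t}-\hat x_{t-M_t}\|_P^2+\beta D_t,\\ D_t&=\sum_{j\in I_t}2\eta^{t-1-j}\|\hat w_{j|t}\|_Q^2+\sum_{j\in I_t\cap K}\eta^{t-1-j}\|\hat y_{j|t}-y_j\|_R^2\end{aligned}\tag{4}$$

over trajectories of (1) and sets $\hat x_t=\hat x^*_{t|t}$. Minimizers are assumed to exist, and any one may be selected. Let $d_t$ be the value of $D_t$ at this minimizer. We allow any $P\succ0$ and $\beta>0$. In [1], $P=P_2$ and $\beta=\max\{1,\alpha\}$, where $\alpha$ is the triggering parameter.

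Time $0$ counts as an event. If $s$ is the last event before $t$, then $t$ is silent exactly when

$$\sum_{j=s}^{t-1}\eta^{t-1-j}\|y_j-h(\hat x_j,u_j,0)\|_R^2<\eta^{t-s}g_s.\tag{5}$$

The *margin* is $g_0=0$ and $g_s=\alpha d_s-b_s$ for $s\ge1$, with one of the choices

$$b_s=\sum_{j\in I_s\setminus K}\eta^{s-1-j}\|y_j-\hat y^*_{j|s}\|_R^2,\tag{6a}$$

$$b_s=2\sum_{j\in I_s\setminus K}\eta^{s-1-j}\big(\|y_j-\bar y_j\|_R^2+\|\bar y_j-\hat y^*_{j|s}\|_R^2\big).\tag{6b}$$

Here $\bar y$ is the disturbance-free output starting from $\hat x^*_{s-M_s|s}$. These are the ETMs (10) and (14) of [1]. Note that (6b) is at least as large as (6a), and that $g_s\le0$ forces an event at $s+1$.

Consider an event $t$ with $I_t\setminus K\ne\emptyset$. Let $\mu<t$ be the last silent time and $s$ the last event before $\mu$. For $j\in I_t\setminus K$, define the reference output $r_{j|t}=\hat y^*_{j|s}$ if $j<s$, and $r_{j|t}=h(\hat x_j,u_j,0)$ otherwise. Inequality (5) at time $\mu$ gives

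$$S_t:=\sum_{j\in I_t\setminus K}\eta^{t-1-j}\|y_j-r_{j|t}\|_R^2\le\alpha\eta^{t-s}d_s.\tag{7}$$

The *silence constraint* [1, (6)] imposes (7) with $\hat y_{j|t}$ in place of $y_j$. We call the scheme (4)–(6) without this constraint the *relaxed scheme*.

The following lemma adapts [1, Lemma 2]. It shows that the relaxed scheme still obeys the usual error bound whenever the ETM accepts its estimate. Define

$$B_t(\tau)=\eta^{t-\tau}\|e_\tau\|_P^2+\beta\sum_{j=\tau}^{t-1}\eta^{t-1-j}\|w_j\|_Q^2.\tag{8}$$

**Lemma 1.** Let Assumption 1 hold, let $s\ge1$ be an event of the relaxed scheme, and put $\tau=s-M_s$. Then $\beta d_s\le J_s^*\le2B_s(\tau)$. Moreover, $\|e_t\|^2\le cB_t(\tau)$ if $t=s$ and $g_s\ge0$, or if $t$ is silent with last event $s$.

*Proof.* The true trajectory has cost $2B_s(\tau)$, which gives the first claim. Extend the optimal trajectory to time $t$ with zero disturbance. In both cases, its discounted output mismatch at the untransmitted indices is at most $\alpha\eta^{t-s}d_s$. Apply (2) to this trajectory and the true one. By $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$, the right-hand side is at most $c(B_t(\tau)+\eta^{t-s}J_s^*)\le cB_t(\tau)$. ∎

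## IV. Stability Analysis

We now study the relaxed scheme for

$$x_{t+1}=Ax_t+\omega_t,\qquad y_t=Cx_t+v_t,\qquad w_t=(\omega_t,v_t),\tag{9}$$

where $\mathbb X,\mathbb W,\mathbb Y$ are the whole spaces. A known additive input would cancel throughout.

**Assumption 2.** The matrix $A$ is invertible and has no eigenvalue on the unit circle. Moreover, $\eta\in(0,1)$, $Q=\operatorname{diag}(Q_\omega,Q_v)\succ0$, $R\succ0$, and $(\eta^{-1/2}A,C)$ is detectable.

The last condition holds for every observable pair. It provides a matrix $H$ such that $A+HC$ has spectral radius below $\sqrt\eta$. Differences of trajectories obey $\delta x^+=(A+HC)\delta x+\delta\omega+H(\delta v-\delta y)$. Hence (2) holds with $P_2=P$ and a sufficiently small $P_1$. In particular, the constrained scheme of [1] is RGES for all long horizons.

Let $\mathcal U$ be the unstable subspace of $A$. Choose coordinates and a number $q$ with

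$$A=\operatorname{diag}(A_u,A_s),\qquad\max\{\|A_u^{-1}\|,\|A_s\|,\sqrt\eta\}<q<1,$$

and let $E=[I\ \ 0]$ select the unstable coordinates. For $i\in\mathbb I_{[0,n]}$, define

$$V_i=\{\zeta\in\mathcal U:\ CA^{-l}\zeta=0\text{ for }l\in\mathbb I_{[1,i+1]}\}.$$

These are the unstable errors invisible to the last $i+1$ measurements. In particular, $V_0=A(\ker C\cap\mathcal U)$.

The mechanism behind instability is as follows. After a long silence, the invisible part of the prior error is amplified over the whole window. The ETM rejects the resulting estimate and forces further events. The rejected estimate nevertheless stays in memory and returns as a prior $M$ steps later. We prepare the proof with three lemmas.

At an event $t\ge M$, relabel the times $t-M,\dots,t$ as $0,\dots,M$, and restrict $K$ to this window. Let $z_j$ be the estimated state minus the true state, and let $e$ be the prior error. After eliminating $\hat v$ and dividing by $2\eta^M$, the cost (4) becomes

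$$\|z_0-e\|_P^2+\sum_{j=0}^{M-1}\eta^{-j}\|z_{j+1}-Az_j+\omega_j\|_{\bar Q}^2+\sum_{j\in K}\eta^{-j}\|Cz_j-v_j\|_{\bar R}^2,\tag{10}$$

where $\bar Q=\beta Q_\omega/\eta$ and $\bar R=\frac{\beta}{2\eta}\big((2Q_v)^{-1}+R^{-1}\big)^{-1}$.

Let $L(z)$ denote the two sums in (10) with $w=0$, and put

$$\sigma^2=\sum_{j=0}^{M-1}\eta^{-j}\|w_j\|^2,\qquad\xi(z)=A_u^{-M}Ez_M.$$

Since (10) is a least-squares problem, its unique minimizer is linear in $(e,w)$ and satisfies

$$\|z_0\|^2+L(z)\le c(\|e\|+\sigma)^2.\tag{11}$$

We write $z(e)$ for the minimizer when $w=0$.

**Lemma 2.** Every sequence $z$ satisfies

$$\|\xi(z)-Ez_0\|^2\le cL(z),\qquad\|z_M\|\ge q^{-M}\|\xi(z)\|.\tag{12}$$

If $M>n$ and $K\supseteq\mathbb I_{[M-1-i,M-1]}$, then the minimizer of (10) satisfies

$$\operatorname{dist}(z_M,V_i)\le cq^M(\|e\|+\sigma).\tag{13}$$

*Proof.* The increments $\delta_j=z_{j+1}-Az_j$ obey $\|\delta_j\|^2\le c\eta^jL(z)$. Thus (12) follows from $\xi(z)=Ez_0+\sum_jA_u^{-j-1}E\delta_j$ and $\|A_u^{-1}\|<q$.

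By (11) and the choice of $q$, the stable part of $z_M$ has norm at most $cq^M(\|e\|+\sigma)$. For $l\le i+1$, the same bound holds for $Cz_{M-l}$ and $A^{-l}z_M-z_{M-l}$, and hence for $CA^{-l}z_M$. The linear map sending $\zeta$ to its stable part and to $CA^{-1}\zeta,\dots,CA^{-i-1}\zeta$ is independent of $M$ and has kernel $V_i$. This gives (13). ∎

Next, we show that amplification occurs for almost every prior weight. For $\ell,i\in\mathbb I_{[0,n]}$ and $M\ge2n+2$, let

$$K_{\ell,i}=\mathbb I_{[0,\ell-1]}\cup\mathbb I_{[M-1-i,M-1]}.$$

We also need the Riccati recursion

$$\Pi_0=P^{-1},\qquad\Pi_{j+1}=\eta^{-1}\big(A(\Pi_j^{-1}+C^\top\bar RC)^{-1}A^\top+\bar Q^{-1}\big).\tag{14}$$

Since $(\eta^{-1/2}A,C)$ is detectable and $\bar Q\succ0$, it converges to a matrix $\Pi_\infty\succ0$ that is independent of $P$ [10, Sec. 4.4].

**Lemma 3.** Suppose $V_0\ne\{0\}$, and fix $\psi$ with $\varphi:=C^\top\psi\ne0$. There is an integer $m\geq1$ such that the following hold for almost every $P\succ0$ and all sufficiently large $M$.

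(i) For every $K=K_{\ell,i}$ and $e\in V_i$, we have $\|\xi(z(e))\|\ge q^{M/4}\|e\|$.

(ii) For $K=K_{1,0}$ and $e^\circ=(P^{-1}-\Pi_m)\varphi$, we have $\|\xi(z(e^\circ))\|\ge q^{M/4}$.

*Proof.* Fix $\ell,i$ with $\nu:=\dim V_i\ge1$, as otherwise (i) is trivial.

*Step 1: A compact family.* For given $z_0$, write the minimum of $L$ as $z_0^\top\Gamma z_0$ and the corresponding value of $\xi$ as $\Xi z_0$. The matrices $\Gamma,\Xi$ depend on $M$ but not on $P$. We claim that

$$0\preceq\Gamma\preceq cI,\qquad(\Xi-E)^\top(\Xi-E)\preceq c\Gamma,\qquad s_\nu(\Xi)\ge1/c,\tag{15}$$

where $s_\nu$ is the $\nu$-th largest singular value. The first bound follows by trying $z_j=0$ for $j\ge1$, and the second follows from (12).

For the third, put $\lambda_{j+1}=\eta^{-j}\bar Q(z_{j+1}-Az_j)$. A sequence minimizes $L$ for its own initial value exactly when $\lambda_M=0$ and

$$\lambda_j=A^\top\lambda_{j+1}-\mathbf 1_K(j)\,\eta^{-j}C^\top\bar RCz_j,\qquad j\in\mathbb I_{[1,M-1]}.$$

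For $\zeta\in V_i$, set $z_j=A^{j-M}\zeta$ for $j\ge\ell$. The conditions then hold for $j>\ell$. Since $A$ is invertible, those for $j=\ell,\dots,1$ determine $z_{\ell-1},\dots,z_0$ through linear maps independent of $M$. Consequently, $\|z_0\|\le c\|A^{-M}\zeta\|=c\|\Xi z_0\|$. These initial values form a $\nu$-dimensional subspace, which proves (15).

Let $\mathcal C$ be the compact set of all pairs $(\Gamma,\Xi)$ satisfying (15). Minimization over $z_0$ gives

$$\xi(z(e))=\Xi(P+\Gamma)^{-1}Pe=\Xi(I-X\Gamma)e,\qquad X=(P+\Gamma)^{-1}.\tag{16}$$

As $P\succ0$ varies, $X$ ranges over an open set of symmetric matrices.

*Step 2: Nondegeneracy for (i).* Take any $(\Gamma,\Xi)\in\mathcal C$ and split $V_i=V'\oplus V''$ with $V'=V_i\cap\ker\Gamma$. On $V'$, the map $\Xi$ equals $E$ and is injective. Since $\operatorname{rank}\Xi\ge\nu$, there is a subspace $Z$ with $\dim Z=\dim V''$ such that $\Xi$ is injective on $V'\oplus Z$.

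The spaces $\Gamma V''$ and $Z$ have equal dimension. By a singular value decomposition, they have orthonormal basis matrices $Y_1,Y_2$ with $Y_1^\top Y_2$ diagonal. The symmetric matrix

$$X_0=Y_2Y_1^\top+Y_1Y_2^\top-Y_1(Y_1^\top Y_2)Y_1^\top$$

satisfies $X_0Y_1=Y_2$. For $v'\in V'$ and $v''\in V''$,

$$\Xi(I-\tau X_0\Gamma)(v'+v''/\tau)\to\Xi(v'-X_0\Gamma v'')\qquad(\tau\to\infty).$$

The limit map is injective, so $\Xi(I-\tau X_0\Gamma)$ is injective on $V_i$ for large $\tau$.

Let $G$ be the matrix of $\Xi(I-X\Gamma)|_{V_i}$ in an orthonormal basis. We have shown that $\det(G^\top G)$ is a nonzero polynomial in $X$. Therefore

$$\Theta(P)=\det(P+\Gamma)^{2\nu}\det(G^\top G)$$

is a nonzero polynomial in $P$.

*Step 3: Nondegeneracy for (ii).* For $e=e^\circ$, expression (16) equals

$$G_m(P)=\Xi\big(X(I+\Gamma\Pi_m)\varphi-\Pi_m\varphi\big).$$

For $m=\infty$, this is a nonconstant affine function of $X$, because $\Xi\ne0$ and $I+\Gamma\Pi_\infty$ is invertible. Thus each pair in $\mathcal C$ admits some $P\succ0$ with $G_\infty(P)\ne0$. By compactness, there are finitely many weights over which the maximum of $\|G_\infty\|$ is bounded away from zero on $\mathcal C$. Convergence of (14) at these weights yields one finite $m$ such that $G_m\not\equiv0$ for every pair in $\mathcal C$.

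The matrix $\Pi_m$ is rational in $P$. If $\Delta_m(P)$ is a common denominator of its entries, then

$$\Theta(P)=\det(P+\Gamma)^2\Delta_m(P)^2\|G_m(P)\|^2$$

is again a nonzero polynomial.

*Step 4: All long horizons.* In both cases, the polynomials $\Theta$ have degree at most some fixed $k$, and their coefficients are continuous on $\mathcal C$. On any closed ball $\mathcal B$, their suprema are therefore bounded away from zero. The Remez inequality of [11] states that

$$\sup_{\mathcal B}|\Theta|\le\Big(\frac{4N\operatorname{vol}\mathcal B}{\operatorname{vol}\mathcal S}\Big)^k\sup_{\mathcal S}|\Theta|$$

for polynomials of degree at most $k$ on $\mathbb R^N$ and sets $\mathcal S\subseteq\mathcal B$ of positive volume. Hence the polynomial $\Theta_M$ belonging to horizon $M$ satisfies

$$\operatorname{vol}\{P\in\mathcal B:|\Theta_M(P)|\le M^{-2k}\}\le cM^{-2}.$$

By the Borel–Cantelli lemma, almost every $P$ satisfies $|\Theta_M(P)|>M^{-2k}$ for all large $M$. For fixed $P\succ0$, both $\|G\|$ and $\det(P+\Gamma)$ are bounded on $\mathcal C$. Thus $s_\nu(G)$ and $\|G_m(P)\|$ are at least $M^{-k}/c$, which eventually exceeds $q^{M/4}$. There are only finitely many pairs $\ell,i$. ∎

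The last lemma provides a short noise pattern after which the sensor can fall silent again.

**Lemma 4.** There are vectors $\pi_0,\dots,\pi_n$, independent of $M$ and with $\pi_0\ne0$, with the following property. In (10), let $K=K_{0,n}$, $e=0$, and $v_{M-1-n+l}=a\pi_l$ for $l\in\mathbb I_{[0,n]}$ and some $a\ne0$. If all other disturbances in the window vanish, then $b_t=0<d_t$ for both choices in (6).

*Proof.* Let $\chi_0,\dots,\chi_n$ be the coefficients of the characteristic polynomial of $A$, so that $\chi_0\ne0$. Fix any output vector $\psi\ne0$ and put

$$\lambda_l=\sum_{k=l}^n\chi_k(A^\top)^{k-l}C^\top\psi.$$

Then $\lambda_l-A^\top\lambda_{l+1}=\chi_lC^\top\psi$ and $\lambda_{n+1}=0$. The Cayley–Hamilton theorem gives $\lambda_0=0$. Define

$$\zeta_0=0,\qquad\zeta_{l+1}=A\zeta_l+\eta^l\bar Q^{-1}\lambda_{l+1},\qquad\pi_l=C\zeta_l+\eta^l\chi_l\bar R^{-1}\psi.$$

With $j_0=M-1-n$, set $z_j=0$ for $j\le j_0$ and $z_{j_0+l}=a\zeta_l$. The derivative of (10) at $z$ in a direction $\delta$ is

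$$2a\eta^{-j_0}\sum_{l=0}^n\big(\lambda_{l+1}^\top\delta_{j_0+l+1}-\lambda_l^\top\delta_{j_0+l}\big)=0.$$

Thus $z$ is optimal. At every untransmitted index we have $\hat y^*_{j|t}=\bar y_j=y_j$, so $b_t=0$. The output term of (10) at $j_0$ is positive, so $d_t>0$. ∎

**Theorem 1** (Dichotomy for the relaxed scheme). Consider (9) under Assumption 2, with any $\alpha,\beta>0$ and either choice in (6).

(a) If $\ker C\cap\mathcal U=\{0\}$, then for every $P\succ0$ the relaxed scheme is RGES for all sufficiently large $M$.

(b) Otherwise, for almost every $P\succ0$ and all sufficiently large $M$, there is a disturbance with $\|w_t\|\le2^{-t/M}$ such that, starting from $x_0=\hat x_0=0$,

$$\|e_{m+kM}\|\ge c\,q^{-kM/2}\qquad\text{for all }k\ge1,$$

with $m$ from Lemma 3. In particular, the relaxed scheme is not RGES.

*Proof.* (a) Here $V_0=\{0\}$. We claim that each $t\ge1$ admits a time $\tau<t$ with

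$$\|e_t\|\le c'q^{t-\tau}\|e_\tau\|+c_M\sum_{j=\tau}^{t-1}q^{t-1-j}\|w_j\|,$$

where $c_M$ may depend on $M$, and either $\tau=0$ and $c'=c_M$, or $t-\tau\ge M$ and $c'=c$. At events $t\ge M$, this is (13) with $i=0$. At silent times, it follows from Lemma 1. At events $t<M$, it follows from $J_t^*\le2B_t(0)$, which bounds the deviation from the prior and the estimated disturbances. Once $cq^{M/2}\le1$, iteration gives (3) with $\rho_0=\sqrt q$.

(b) Detectability implies $C\ne0$, so Lemma 3 applies. Take $P,m,\psi,\varphi$ as there and put $T_k=m+kM$. We construct bursts of events, the $k$-th ending at a time $t_k\in\mathbb I_{[T_k,T_k+n]}$ with $e_{t_k}=0$ and $g_{t_k}>0$. All disturbances not specified below are zero.

*Step 1: Initialization.* Up to time $m$, all estimates and margins vanish, so $1,\dots,m+1$ are events. Set

$$v_m=C\Pi_m\varphi+\bar R^{-1}\psi,\qquad\omega_m=A\Pi_m\varphi.$$

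At time $m+1$, eliminating the other variables by (14) leaves a multiple of the cost $\|x\|^2_{\Pi_m^{-1}}+\|Cx-v_m\|_{\bar R}^2$ for the state at time $m$. Its minimizer is $\Pi_m\varphi$. Thus $t_0=m+1$ satisfies $e_{t_0}=0$ and $b_{t_0}=0<d_{t_0}$.

These quantities do not depend on $M$. We can therefore choose $a_0$ independently of $M$ such that, with $a_k=2^{-k}a_0$, the following hold for $k=0$:

$$\|w_j\|\le a_k\quad(j\in\mathbb I_{[T_k-1,T_k+n-1]}),\qquad\alpha d_{t_k}<\eta^na_{k+1}^2\|\pi_0\|_R^2,\tag{17}$$

$$\operatorname{dist}(e_{T_k+i},V_i)\le\max\{a_k,\ q^{M/2}\|e_{T_k+i}\|\}\quad(i\in\mathbb I_{[0,n]}).\tag{18}$$

The errors in (18) vanish for $k=0$. We maintain (17) and (18) by induction.

*Step 2: The $k$-th burst.* After $t_{k-1}$, the predictions are exact, and the sensor is silent through time $T_k-1$. Provisionally set

$$v_{T_k-1+l}=\pm\eta^{M/2}a_k\pi_l,\qquad l\in\mathbb I_{[0,n]}.$$

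The common sign matters only for $k=1$ and is fixed in Step 4. Since $T_k-t_{k-1}\ge M-n$, (17) shows that the left-hand side of (5) strictly exceeds the right-hand side at $T_k$. Hence $T_k$ is an event.

If all of $T_k,\dots,T_k+n$ were events, Lemma 4 would give $g_{T_k+n}>0$. Perturb the entries with $l\ge1$ by less than $\eta^{M/2}a_k$, so that this margin stays positive and $y_j\ne C\hat x_j$ for $j\in\mathbb I_{[T_k,T_k+n-1]}$ in this hypothetical run. This is possible because $\hat x_j$ depends only on earlier measurements.

Let $t_k\le T_k+n$ be the first time from $T_k$ on with positive margin in that run. Nonpositive margins force events, so the actual schedule agrees with it up to $t_k$. Discard the provisional $v_j$ with $j\ge t_k$, and set

$$\omega_{t_k-1}=\hat x_{t_k}-Ax_{t_k-1}.$$

This leaves $\hat x_{t_k}$ and $g_{t_k}$ unchanged and gives $e_{t_k}=0$.

*Step 3: The induction bounds.* Consider $t=T_k+i\le t_k$. Its window has $K=K_{\ell,i}$ for some $\ell\le n$ and prior error $e=e_{T_{k-1}+i}$. Let $z$ minimize (10) with $\omega_{t-1}=0$. By (17) and Step 2, $\sigma\le ca_k$. For large $M$, we distinguish two cases.

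*Case 1: $\|e\|\le q^{-M/2}a_{k-1}$.* By (13), $\operatorname{dist}(z_M,V_i)\le cq^{M/2}a_k\le a_k$. Since $\eta<q^2$,

$$B_t(t-M)\le c\eta^M(\|e\|+\sigma)^2\le cq^Ma_k^2.$$

Lemma 1 gives $d_t\le cq^Ma_k^2$. If $g_t>0$, it also gives $\|z_M\|\le cq^{M/2}a_k$.

*Case 2: $\|e\|>q^{-M/2}a_{k-1}$.* Now $\operatorname{dist}(e,V_i)+\sigma\le cq^{M/2}\|e\|$ by (18). Apply Lemma 3(i) to the orthogonal projection of $e$ onto $V_i$, and bound the contribution of the remaining data by (11) and (12). This yields

$$\|z_M\|\ge q^{-M}\big(q^{M/4}-cq^{M/2}\big)\|e\|\ge q^{-M/2}\|e\|.\tag{19}$$

By (13), $\operatorname{dist}(z_M,V_i)\le cq^M\|e\|\le q^{M/2}\|z_M\|$. Moreover, $g_t<0$, since otherwise Lemma 1 would give $\|z_M\|\le c\eta^{M/2}\|e\|$, contradicting (19).

The burst therefore ends in Case 1. At that time $\omega_{t_k-1}=z_M$, and (17) follows for large $M$. Since $e_{T_k+i}$ equals the corresponding $z_M$ before $t_k$ and vanishes from $t_k$ on, (18) follows as well. The required size of $M$ is independent of $k$.

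*Step 4: Divergence.* At $T_1$, we have $e=0$ and $K=K_{1,0}$. Ignore $v_{T_1-1}$ for a moment. If the prior error were $-e^\circ$, the minimizer of (10) would be $z_0=\Pi_m\varphi$ and $z_j=0$ for $j\ge1$. Indeed, all residuals would vanish except the prior and first output residuals, and

$$P(z_0+e^\circ)+C^\top\bar R(Cz_0-v_m)=\varphi-\varphi=0.$$

By linearity, the actual terminal error is $z_M(e^\circ)\pm z'$, where $\pm z'$ is the contribution of $v_{T_1-1}$. For one of the two signs, (12) and Lemma 3(ii) give

$$\|z_M\|\ge\|z_M(e^\circ)\|\ge q^{-3M/4}>q^{-M/2}a_1.$$

By Case 1, the burst cannot end at $T_1$, so $e_{T_1}=z_M$. Case 2 then applies at $T_2,T_3,\dots$, and (19) gives $\|e_{T_k}\|\ge q^{-kM/2}a_1$.

Finally, (17) implies $\|w_t\|\le c\,2^{-t/M}$. Scaling the disturbance scales all errors and preserves the schedule, which completes the proof. ∎

The same scaling makes the disturbance in (b) arbitrarily small. This allows us to pass to nonlinear systems.

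**Corollary 1.** Let $f=f_0(x,u)+\omega$ and $h=h_0(x,u)+v$. Suppose $f_0(x^\circ,u^\circ)=x^\circ$, with $x^\circ$, $0$, and $h_0(x^\circ,u^\circ)$ interior to $\mathbb X$, $\mathbb W$, and $\mathbb Y$. Suppose that $f_0,h_0$ are differentiable in $x$ at this point, and that their Jacobians $A,C$ satisfy Assumption 2 and $\ker C\cap\mathcal U\ne\{0\}$. Then, for any $\alpha,\beta>0$, almost every $P\succ0$, and all sufficiently large $M$, the relaxed scheme is not RGES.

*Proof.* Start at $x_0=\hat x_0=x^\circ$ with input $u^\circ$. Apply $\varepsilon w$, where $w$ is the disturbance of Theorem 1(b). The margins vanish up to time $m$, so $1,\dots,m+1$ are events. By Step 2, the two sides of (5) differ at every later decision of the linear run.

We show by induction on $t$ that, as $\varepsilon\to0$, the schedules eventually agree up to $t$ and $e_t/\varepsilon$ converges to the linear error. At an event, the true trajectory has cost $O(\varepsilon^2)$. Since $P,Q\succ0$, every minimizer lies within $O(\varepsilon)$ of the equilibrium trajectory, where the set constraints are inactive. In rescaled variables, $J_t/\varepsilon^2$ converges uniformly on bounded sets to the strictly convex cost of the linear problem. Hence the rescaled minimizers and margins converge. The rescaled open-loop predictions also converge, and the next decision agrees because it is strict.

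If (3) held, dividing it by $\varepsilon$ and passing to the limit at each fixed $t$ would contradict Theorem 1(b). ∎

**Remark 1.** Theorem 1(b) is a worst-case statement and uses silences lasting almost a whole window. It is therefore compatible with the simulations in [1]. It does not concern the varying-horizon scheme of [1], which selects its priors differently.

## V. ET-MHE with a Silence Penalty

We return to the general system (1). Instead of imposing the constraint, we minimize

$$J_t^{\rm p}=J_t+\frac32\sum_{j\in I_t\setminus K}\eta^{t-1-j}\|\hat y_{j|t}-r_{j|t}\|_R^2\tag{20}$$

at events, with $P=P_2$. This follows the idea of virtual measurements [5], [7]. The difficulty is that the penalty affects $d_t$, which in turn determines how inaccurate later references may be. We control this feedback through the ratio $\alpha/\beta$. As before, $d_t$ is the value of $D_t$ at the minimizer and excludes the penalty.

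Besides (6a) and (6b), we allow the simpler choice

$$b_s=\sum_{j\in\mathbb I_{[0,s-1]}\setminus K}\eta^{s-1-j}\|y_j-h(\hat x_j,u_j,0)\|_R^2,\qquad r_{j|t}=h(\hat x_j,u_j,0).\tag{21}$$

The sensor then keeps one running sum instead of a measurement window, and receives only $\hat x_s$ and $d_s$. Inequality (7) again follows from (5) at the last silent time.

**Theorem 2** (RGES with a silence penalty). Let Assumption 1 hold. Let $\alpha\ge0$, $\beta\ge1+\alpha$, and $\beta>3\alpha/2$, and suppose that

$$\rho^M:=\theta\,\lambda_{\max}(P_2,P_1)\,\eta^M<1,\qquad\theta=\frac{8\beta+6\alpha}{2\beta-3\alpha}.$$

Then the estimator (20), with the ETM (5) and any of (6a), (6b), (21), satisfies

$$\|e_t\|_{P_1}^2\le\theta\rho^t\|e_0\|_{P_2}^2+\theta\beta\sum_{j=0}^{t-1}\rho^{t-1-j}\|w_j\|_Q^2\tag{22}$$

for all $t\ge0$. In particular, it is RGES.

*Proof.* Put $\kappa=3\alpha/(2\beta)<1$. Fix $t\ge1$ and define

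$$\bar J=\max_s\eta^{t-s}J_s^{\rm p*},\qquad\bar B=\max_sB_t(s-M_s),$$

where $s$ ranges over the events in $\mathbb I_{[1,t]}$. For each such $s$, either $S_s=0$ or (7) holds with an earlier event $s'\geq1$. Since $\beta d_{s'}\le J_{s'}^{\rm p*}$, in both cases

$$\tfrac32\eta^{t-s}S_s\le\kappa\bar J.$$

The true trajectory has cost $2B_s(s-M_s)+\frac32S_s$. Optimality therefore gives $\bar J\le2\bar B+\kappa\bar J$, that is, $\bar J\le2\bar B/(1-\kappa)$.

Now let $s\le t$ be the last event. Extend its optimal trajectory to time $t$ with zero disturbance and apply (2). Split the initial-state and disturbance terms as in Lemma 1. For $j\in I_s\setminus K$, use

$$\|\hat y^*_{j|s}-y_j\|_R^2\le\tfrac32\|\hat y^*_{j|s}-r_{j|s}\|_R^2+3\|y_j-r_{j|s}\|_R^2.$$

By (5), the output terms with $j\ge s$ sum to at most $\alpha\eta^{t-s}d_s$. Since $1+\alpha\le\beta$, we obtain

$$\|e_t\|_{P_1}^2\le2B_t(s-M_s)+\eta^{t-s}\big(J_s^{\rm p*}+3S_s\big)\le2\bar B+(1+2\kappa)\bar J\le\theta\bar B.$$

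Thus $\|e_t\|_{P_1}^2\le\theta B_t(\tau)$ for some $\tau$ with $\tau=0$ or $t-\tau\ge M$. We have $\rho\ge\eta$, since (2) at time $0$ gives $\lambda_{\max}(P_2,P_1)\ge1$, apart from the trivial case of a one-point state set. For $\tau=0$, this proves (22). Otherwise,

$$\theta\eta^{t-\tau}\|e_\tau\|_{P_2}^2\le\rho^{t-\tau}\|e_\tau\|_{P_1}^2,$$

and (22) follows by induction on $t$. The case $t=0$ is contained in (2). Taking square roots yields (3). ∎

**Remark 2.** For $\beta=\max\{1+\alpha,15\alpha/4\}$, we have $\theta\le8$ and $\theta\beta\le\max\{8+8\alpha,30\alpha\}$. Both improve on the corresponding fixed-horizon constants $24$ and $\max\{30\alpha+6,36\}$ of [1, Theorem 1]. The varying-horizon scheme of [1] has the factor $8$ and the disturbance constant $10\alpha+12$. The latter is smaller than ours for large $\alpha$, but that scheme uses the constraint and windows of length up to almost $3M$.

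As $\beta\to\infty$, we have $\theta\to4$. At the price of a larger disturbance bound, every horizon with $4\lambda_{\max}(P_2,P_1)\eta^M<1$ is therefore admissible for every $\alpha$. This is the time-triggered condition of [2].

## VI. Numerical Example

The instability can already occur at short horizons. Consider two sensors measuring the same state:

$$x_{t+1}=\begin{bmatrix}0&2\\2&0\end{bmatrix}x_t+\omega_t,\qquad y_t=\begin{bmatrix}1&0\\1&0\end{bmatrix}x_t+v_t.$$

Such eigenvalue cycles are familiar from intermittent Kalman filtering [12]. For differences of trajectories, the function $W=\delta x_1^2+16\delta x_2^2$ satisfies

$$W^+\le W/2+192(\|\delta w\|^2+\|\delta y\|^2).$$

Hence Assumption 1 holds with $P_1=I$, $P_2=16I$, $Q=192I$, $R=192I$, and $\eta=1/2$. We use the tuning of [1] with $\alpha=\beta=1$. With the constraint, [1, Theorem 1] gives RGES for every $M\ge9$.

Now drop the constraint, let $M\ge10$ be even, and start from $x_0=\hat x_0=0$. The only nonzero disturbances are

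$$v_1=(1,1),\qquad\omega_1=(0,776/391),\qquad v_{kM}=2^{-k}(1,-1),\quad k\ge1.$$

Here $\bar Q=384I$ and $\bar R=128I$. The problem splits into two scalar channels, measured at even and at odd times, and state estimates depend only on the mean of the two sensors. The even channel is therefore always estimated exactly. The run proceeds as follows.

- At the event $t=2$, (14) gives the value $97/192$ for the odd channel. Its state at time $1$ is estimated as $388/391$. Thus $e_2=0$, $b_2=0$, and $0<d_2\le256$.
- The sensor is silent until $v_{kM}$ triggers an event at $kM+1$. For $k=1$, the prior weight $16$ and the sample weight $256$ now give $16/17$ instead of $388/391$. The resulting error has norm $2^M\cdot20/391$. For $k\ge2$, the exact sample at the start of the window divides the prior error by $17$, and the dynamics multiply it by $2^M$.
- The next residual, $384\|e_{kM+1}\|^2$, exceeds $d_{kM+1}\le65+32\cdot2^{-M}\|e_{(k-1)M+1}\|^2$, so $kM+2$ is an event. Its prior is exact, which gives $e_{kM+2}=0$, $b_{kM+2}=0$, and $d_{kM+2}=128\cdot4^{-k}$. The cycle repeats.

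Consequently,

$$\|e_{kM+1}\|=\frac{20}{23}\Big(\frac{2^M}{17}\Big)^k.$$

For $M=10$, the errors at $t=11,21,31$ are approximately $52$, $3.2\cdot10^3$, and $1.9\cdot10^5$, while the disturbance decays. In contrast, the penalized scheme with $\beta=15/4$ is RGES for every $M\ge8$.

## VII. Conclusion

For the linear systems considered here, generic prior weights, and long fixed horizons, the silence constraint of [1] can be dropped exactly when the output matrix is injective on the unstable subspace. For general exponentially i-IOSS systems, a quadratic penalty can take its place under a weaker horizon condition. Our dichotomy leaves open singular state matrices, eigenvalues on the unit circle, and whether exceptional prior weights exist.
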